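\documentclass[12pt]{article}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\End}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\intt}{\operatorname{int}}
\newcommand{\spann}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sub-Lorentzian longest curves that change causal type:\\
the sharp dimension bound for nonsingular curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the first flat sub-Lorentzian problem on the Martinet distribution some longest curves change causal type, and their endpoints fill two surfaces. We determine how large such a set can be. For a smooth sub-Lorentzian structure with a global orthonormal frame on an $n$-manifold, the abnormal longest curves from a point that are not singular curves of the distribution end in a set of Hausdorff dimension at most $n-2/3$. The bound is attained for every $n\ge3$, in rank $n-1$. For $n=3$, the dimension $7/3$ is attained by a $C^\infty$ bracket generating structure that agrees with the flat Martinet one outside a slab. Its spheres of radius greater than $1$ about the origin have continuum many connected components.
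\end{abstract}

\tableofcontents

\section{Introduction}

A basic question of sub-Riemannian geometry, the Sard problem, asks how many points are reached from a given one by singular curves of the distribution, or by singular shortest curves \cite{mont, agr}. Lerario, Rizzi and Tiberio \cite{LRT} have shown that singular curves can reach the whole manifold, see also \cite{WZ}. For shortest curves the endpoints are known to have measure zero under additional assumptions, for instance in corank two \cite{rif}.

In sub-Lorentzian geometry one looks for the longest curves whose velocities lie in the future cone of a Lorentzian metric on the distribution, see M.~Grochowski \cite{groch1, groch2}. Because of the cone constraint, there is a second kind of abnormal extremal trajectories. They are not singular curves of the distribution, and they contain lightlike arcs, cf.\ \cite{pod}. Results on the sub-Riemannian Sard problem do not apply to them.

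On the Heisenberg group the abnormal longest curves are lightlike \cite{heis}. Yu.~L.~Sachkov \cite{sachkov} described a more interesting behaviour in his first flat problem on the Martinet distribution. It has the orthonormal frame
\begin{equation}\label{flat}
X_1=\frac{\partial}{\partial x},\qquad X_2=\frac{\partial}{\partial y}+\frac{x^2}{2}\frac{\partial}{\partial z},
\end{equation}
with $X_2$ timelike. A curve that follows the timelike line $x=z=0$ and then turns onto a light ray is the longest one between its endpoints. Such curves fill the two surfaces $z=\pm x^3/6$, $0\le \pm x\le y$, in the boundary of the attainable set. It is also shown in \cite{sachkov} that the restriction of the distance to the attainable set is continuous, and that the sphere is homeomorphic to a closed half-plane, whose edge consists of the abnormal endpoints.

Our aim is to find how much of this picture holds for general smooth structures. The answer is governed by a fractional exponent.
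\begin{itemize}
\item For every smooth structure with a global orthonormal frame, in any dimension $n$ and of any rank, the nonsingular abnormal longest curves from a point end in a set of Hausdorff dimension at most $n-2/3$ (Theorem~\ref{th:upper}). For bracket generating distributions in dimension three, this gives the bound $7/3$ for all abnormal longest curves.
\item The bound cannot be lowered, in particular not to the value $n-1$ of the flat case. We change \eqref{flat} inside a slab so that the unique longest curves, made of one smooth timelike arc and one light ray as in \cite{sachkov}, reach a set of dimension exactly $7/3$ (Theorem~\ref{th:lower}). Products give $n-2/3$ for all $n\ge3$.
\end{itemize}
In the same example the distance jumps along infinitely many surfaces inside the attainable set. Each sphere of radius $R>1$ has continuum many components, and its abnormal part has positive area. We know of no earlier general estimate for the dimension of this set of endpoints, and of no earlier example in which it exceeds $n-1$.

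Several ideas are borrowed. The proof of the upper bound follows the cut-and-correct scheme of sub-Riemannian regularity theory \cite{LM, HLD, MPV} and uses Campanato's argument \cite{camp}. A Martinet set that offers a curve an infinite sequence of binary choices, after Kupka \cite{kupka}, is the device of \cite{LRT}. Shortest curves that branch together with the Martinet set appear in \cite{RSS}. The curves of \cite{LRT} are not optimal for almost all endpoints, whereas the main work in our example is the proof of global optimality.

The paper is organized as follows. Section~\ref{sec:SL} fixes the terminology. In Section~\ref{sec:gen} we lengthen a trajectory near a place where its causal type changes, correct its endpoint, and deduce the upper bound. In Section~\ref{sec:ex} we state the perturbed Martinet problem, describe a family of its abnormal trajectories, prove their optimality, and study the distance and the sphere. Section~\ref{sec:concl} compares the result with the flat case.

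\section{Sub-Lorentzian geometry}\label{sec:SL}

Smooth means $C^\infty$. Let $M$ be a smooth $n$-dimensional manifold, and let $X_1,\dots,X_k$, $k\ge2$, be pointwise linearly independent smooth vector fields on $M$. We regard them as an orthonormal frame of a Lorentzian metric on the distribution $\Delta=\spann(X_1,\dots,X_k)$, the last field being timelike and future directed. For $u=(\bar u,u_k)\in\R^{k-1}\times\R$ put $X_u=\sum u_iX_i$. The sub-Lorentzian problem is
\begin{align*}
&\dot q=X_u(q),\qquad u\in U=\{u_k\ge|\bar u|\},\qquad q(0)=q_0,\quad q(t_1)=q_1,\\
&l=\int_0^{t_1}\ell(u)\,dt\to\max,\qquad \ell(u)=\sqrt{u_k^2-|\bar u|^2},
\end{align*}
with free $t_1$ and bounded measurable controls. Any nonconstant trajectory can be reparametrized so that $u_k\equiv1$. An arc is then \emph{timelike} if $\ell(u)>0$ a.e.\ on it, and \emph{lightlike} if $\ell(u)=0$ a.e.\ on it. Note that
\begin{equation}\label{mono}
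u+w\in U,\qquad \ell(u+w)\ge\ell(u)\qquad\text{for }u,w\in U.
\end{equation}

The point $q_0$ is fixed throughout. The attainable set $\A$ consists of the endpoints of trajectories from $q_0$. The distance $d(q)\in[0,+\infty]$ is the supremum of the lengths of trajectories from $q_0$ to $q$, and $d=0$ outside $\A$. The sphere of radius $R>0$ is $S(R)=\{d=R\}$. A trajectory is \emph{optimal}, or a longest curve, if $l=d(q_1)$.

Let $h_v(\lambda)=\langle\lambda,X_v\rangle$ and $h_i(\lambda)=\langle\lambda,X_i\rangle$ for $\lambda\in T^*M$. As in the Pontryagin maximum principle \cite{AS}, a nonconstant trajectory is \emph{abnormal} if there is a Lipschitzian curve $0\neq\lambda_t\in T^*_{q(t)}M$ with
$$
\dot\lambda_t=\vec h_{u(t)}(\lambda_t),\qquad h_{u(t)}(\lambda_t)=\max_{v\in U}h_v(\lambda_t)=0\qquad\text{a.e.}
$$
It is \emph{singular} if $\lambda_t$ can be chosen so that $h_1(\lambda_t)\equiv\dots\equiv h_k(\lambda_t)\equiv0$. Equivalently, its control is a critical point of the endpoint mapping defined on $\R^k$-valued controls.

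\begin{lemma}\label{lem:basic}
$(1)$ A nonsingular abnormal trajectory contains a lightlike arc.

$(2)$ If $n=3$ and $k=2$, then singular trajectories lie in the Martinet set $\Pi=\{q\mid [X_1,X_2](q)\in\Delta_q\}$.
\end{lemma}
\begin{proof}
(1) The linear function $v\mapsto h_v(\lambda_t)$ is nonzero for $t$ in some interval. For such $t$ it has no maximum in $\intt U$.

(2) Differentiation of $h_1=h_2=0$ gives $u_i\langle\lambda_t,[X_1,X_2]\rangle=0$ for $i=1,2$.
\end{proof}

Hausdorff dimension $\dim_H$ and area are taken with respect to a Riemannian metric on $M$. We denote by $C$ and $c$ positive constants that may change from line to line.

\section{The general problem}\label{sec:gen}

\subsection{Problem statement}

Denote by $\Sigma$ the set of endpoints of nonsingular abnormal optimal trajectories from $q_0$. We estimate $\dim_H\Sigma$ by showing that near each point of $\Sigma$ the distance grows very fast in an open cone of directions. No causality condition is assumed, and $\Delta$ need not be bracket generating.

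In Subsections \ref{sub:long}--\ref{sub:corr} we fix a trajectory $q(t)$, $t\in[0,t_1]$, with control $u$, $u_k\equiv1$, which \emph{has positive length and contains a lightlike arc}. Let $Z\subset[0,t_1]$ be the support of the measure $\ell(u(t))\,dt$. This set is closed, nonempty and different from $[0,t_1]$, and $\ell(u)=0$ a.e.\ outside it.

We write $\|v\|$ for the $L^1$ norm. A \emph{loop} on a closed interval $I\subset[0,t_1]$ is a bounded measurable function $v:[0,t_1]\to\R^k$ that vanishes outside $I$ and has zero integral. The \emph{gain} of a variation $v$ with $u+v\in U$ is $\int(\ell(u+v)-\ell(u))\,dt$.

\subsection{Lengthening of a trajectory}\label{sub:long}

At a corner one can gain length of order $\delta$ on an interval of length $\delta$. The change of causal type may be much less regular than a corner, or it may be tangential. The next lemma covers all possibilities.

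\begin{lemma}\label{lem:long}
Let $0<\gamma<1$. There is a sequence of triples $(\delta,I,v)$ with $\delta\to+0$ and $|I|\to0$, where $v$ is a loop on $I$, $u+v\in U$, $\|v\|\le2\delta$, the gain of $v$ is at least $\delta^{1+\gamma}$, and one of the following conditions holds:
\begin{itemize}
\item[a)] $I\cap Z\ne\emptyset$ and $|I|=\delta$,
\item[b)] $I\subset Z$ and $|I|\,\|v\|\le2\delta^2$.
\end{itemize}
\end{lemma}
\begin{proof}
1) Let $u_I$ be the mean value of $u$ on $I$. The function $\sqrt{1-|\bar u|^2}+|\bar u|^2/2$ is concave on the unit ball. By Jensen's inequality, the loop $v=u_I-u$ on $I$ has gain at least $\frac12\int_I|u-u_I|^2dt$. Moreover, $\|v\|\le2|I|$. So either these loops give a sequence of type a), or
\begin{equation}\label{camp}
\frac1{|I|}\int_I|u-u_I|^2dt\le2|I|^\gamma\qquad\text{for all short intervals $I$ that meet $Z$.}
\end{equation}
From now on assume \eqref{camp}.

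2) Let $t\in Z$ and $t\in J\subset I$, with $I$ short. If $|J|\ge|I|/2$, then \eqref{camp} gives $|u_J-u_I|\le2|I|^{\gamma/2}$. Summing a geometric series, we get $|u_J-u_I|\le C|I|^{\gamma/2}$ without the restriction on $|J|$. Hence $u_I$ has a limit $\hat u(t)$ as $I\ni t$ shrinks, and $|\hat u(t)-u_I|\le C|I|^{\gamma/2}$. It follows that $\hat u$ is H\"older of exponent $\gamma/2$ on $Z$, that $\hat u=u$ a.e.\ on $Z$, and that the mean value of $|u-\hat u(t)|^2$ on $I$ tends to zero.

If $t\in Z$ is an endpoint of a component of $[0,t_1]\setminus Z$, we take $I$ in the closure of this component and obtain $\ell(\hat u(t))=0$. By continuity, $\ell(\hat u)=0$ on the whole boundary of $Z$ in $[0,t_1]$. Thus the set $O=\{t\in Z\mid\ell(\hat u(t))>0\}$ is open in $[0,t_1]$. It is nonempty and different from $[0,t_1]$, so one of its components has an endpoint $b\in Z$ with $\ell(\hat u(b))=0$. The lemma concerns only the function $u$, so we may reverse time and assume that $[b-s,b)\subset O$ for small $s>0$.

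3) Put $\mu=1-|\bar u|$ and $\nu(s)=\int_{b-s}^b\mu\,dt$. We have $0<\mu(t)\le C(b-t)^{\gamma/2}$ a.e.\ on $[b-s,b]$, thus $0<\nu(s)\le Cs^{1+\gamma/2}$. Therefore there are arbitrarily small $s$ with
$$
\nu(s/2)\le\theta\,\nu(s),\qquad \theta=2^{-1-\gamma/4}<1/2.
$$
For such $s$ let $I=[b-s,b]$, $\nu=\nu(s)$, $\delta=\sqrt{s\nu}$, and $v=(0,\nu/s-\mu)$ on $I$. This is a loop, and $u+v=(\bar u,|\bar u|+\nu/s)\in U$ on $I$. Further, $\|v\|\le2\nu\le2\delta$ and $|I|\,\|v\|\le2\delta^2$. Since $|\bar u|\to1$ as $t\to b$,
$$
\int_I\ell(u+v)\,dt\ge\int_I\sqrt{2|\bar u|\nu/s}\,dt=(\sqrt2-o(1))\,\delta .
$$
On the other hand, the Cauchy--Schwarz inequality on each half of $I$ gives
$$
\int_I\ell(u)\,dt\le\int_I\sqrt{2\mu}\,dt\le(\sqrt\theta+\sqrt{1-\theta})\,\delta .
$$
As $\sqrt\theta+\sqrt{1-\theta}<\sqrt2$, the gain is at least $c\delta\ge\delta^{1+\gamma}$ for small $s$. This is a sequence of type b).
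\end{proof}

\subsection{Endpoint mapping}\label{sub:end}

Take any chart in which $q_1=0$. Let $\Phi_t$ be the local flow of $X_{u(\cdot)}$ from time $t$ to time $t_1$, and let $Y_t(v)=(\Phi_t)_*X_v$, $v\in\R^k$. These vector fields are defined in a fixed neighbourhood of $0$. They are Lipschitzian in $t$ together with all their space derivatives, and
\begin{equation}\label{Ydot}
\frac{d}{dt}Y_t(v)=[Y_t(u(t)),Y_t(v)].
\end{equation}
By the variations formula \cite[Ch.~2]{AS}, the endpoint $\End(v)$ of the trajectory with control $u+v$ is the value at $t_1$ of the solution to $\dot p=Y_t(v(t))(p)$, $p(0)=0$. The mapping $\End$ is of class $C^1$ near zero in $L^1$, and
\begin{align}
&\End(v)=A(v)+Q(v,v)+O(\|v\|^3),\label{exp}\\
&A(v)=\int_0^{t_1}Y_t(v(t))\,dt,\qquad Q(v,w)=\iint_{s<t}DY_t(w(t))\,Y_s(v(s))\,ds\,dt.\nonumber
\end{align}
Here and below the fields, their Jacobian matrices $DY_t$ and their brackets are evaluated at $0$.

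Let $v$ be a loop on $I$, and let $t_0\in I$. Replacing $Y_t$ by $Y_{t_0}$, we get
\begin{align}
&|A(v)|+\Big|\int DY_t(v(t))\,dt\Big|\le C|I|\,\|v\|,\label{loop1}\\
&Q(v,v)=\frac12\iint_{s<t}[Y_{t_0}(v(s)),Y_{t_0}(v(t))]\,ds\,dt+O(|I|\,\|v\|^2).\label{loop2}
\end{align}
In \eqref{loop2} the symmetric part of the integrand drops out because $\int v=0$. If $v'$ is a loop on an interval $I'$ disjoint from $I$, then the integral $Q(v,v')$ either vanishes or splits into a product, and \eqref{loop1} gives
\begin{equation}\label{loop3}
|Q(v,v')|\le C|I|\,\|v\|\,|I'|\,\|v'\|.
\end{equation}

Let $\bfe_1,\dots,\bfe_k$ be the standard basis of $\R^k$. Introduce the subspaces
$$
L_1=\spann\{Y_t(\bfe_i)\mid t\in Z,\ i\le k\},\qquad
L_2=L_1+\spann\{[Y_t(\bfe_i),Y_t(\bfe_j)]\mid t\in Z,\ i,j\le k\}.
$$

\begin{lemma}\label{lem:xi}
The loops of Lemma $\ref{lem:long}$ satisfy $A(v)+Q(v,v)=\xi+O(\delta^3)$, where $\xi\in L_2$, $|\xi|\le C\delta^2$.
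\end{lemma}
\begin{proof}
In both cases $\|v\|\le2\delta$ and $|I|\,\|v\|\le2\delta^2$. So $A(v)$ and $Q(v,v)$ are $O(\delta^2)$. Formula \eqref{loop2} with $t_0\in I\cap Z$ gives $\dist(Q(v,v),L_2)\le C\delta^3$. In case b) we have $A(v)\in L_1$. In case a), the right-hand side of \eqref{Ydot} for $v=\bfe_i$ is within $C|t-t_0|$ of $L_2$. Hence $\dist(Y_t(\bfe_i),L_2)\le C|t-t_0|^2$, and $\dist(A(v),L_2)\le C\delta^3$.
\end{proof}

\subsection{Correction of the endpoint}\label{sub:corr}

Now we remove the term $\xi$, using the timelike part of the trajectory.

\begin{proposition}\label{prop:corr}
For any $\alpha>1/3$ there are bounded variations $v^j$, $j=1,2,\dots$, such that $u+v^j\in U$, $\|v^j\|\to0$, and the gain of $v^j$ is greater than $|\End(v^j)|^\alpha$.
\end{proposition}
\begin{proof}
Choose $\gamma\in(0,1/3)$ with $\alpha(3-2\gamma)>1+\gamma$, and take the triples $(\delta,I,v)$ of Lemma~\ref{lem:long}. Passing to a subsequence, we assume that the intervals $I$ converge to a point $t_*$.

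1) We first make choices that do not depend on $\delta$. Let $T_m=\{t\mid\ell(u(t))\ge1/m\}$. Let $Z'$ be the set of points of $(0,t_1)\setminus\{t_*\}$ that are density points of some $T_m$. Then $Z'\subset Z$, and every neighbourhood of a point of $Z$ meets $Z'$ in a set of positive measure. By continuity, there are distinct times $s_1,\dots,s_N\in Z'$ and brackets
$$
B_a=[Y_{s_a}(\bfe_{i_a}),Y_{s_a}(\bfe_{j_a})],\qquad a=1,\dots,N,
$$
which together with $L_1$ span $L_2$. Similarly, $L_1$ is spanned by finitely many vectors $Y_t(\bfe_i)$, $t\in Z'$. Each of them is the limit, as $\eps\to0$, of the mean values of $Y_s(\bfe_i)$ over $s\in T_m\cap[t,t+\eps]$ for some $m$, and these mean values lie in $L_1$. So $L_1=A(\mathcal W)$, where $\mathcal W$ is a finite-dimensional space of bounded variations that vanish outside some $T_m$ and near $t_*$. Fix one $m$ that serves for $\mathcal W$ and for all $s_a$. On $T_m$ the control $u$ takes values in a compact subset of $\intt U$, near which $\ell$ is smooth.

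2) Write the vector $\xi$ of Lemma~\ref{lem:xi} in the form
$$
-\xi=\xi_1+\sum_a c_aB_a,\qquad \xi_1\in L_1,\qquad |\xi_1|+\sum_a|c_a|\le C\delta^2 .
$$
Interchanging $i_a$ and $j_a$ if necessary, we assume that $c_a\ge0$. Put $r=\delta^{1-2\gamma}$ and $J_a=[s_a,s_a+r]$. For small $\delta$ the intervals $I,J_1,\dots,J_N$ are disjoint, and $T_m\cap J_a$ contains four subsets of measure $r/8$, each lying to the left of the next. Let $v_a$ be equal on these subsets to
$$
\frac{8\sqrt{c_a}}{r}\,\bfe_{i_a},\qquad \frac{8\sqrt{c_a}}{r}\,\bfe_{j_a},\qquad -\frac{8\sqrt{c_a}}{r}\,\bfe_{i_a},\qquad -\frac{8\sqrt{c_a}}{r}\,\bfe_{j_a}
$$
respectively, and to zero elsewhere. This is a loop on $J_a$ with $\sup|v_a|\le C\delta^{2\gamma}$ and $\|v_a\|\le C\delta$. By \eqref{loop1} and \eqref{loop2},
$$
A(v_a)\in L_1,\qquad |A(v_a)|\le C\delta^{2-2\gamma},\qquad Q(v_a,v_a)=c_aB_a+O(\delta^{3-2\gamma}).
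$$
The loop $-v_a$ has the same properties, so we may assume that $\int\nabla\ell(u)\cdot v_a\,dt\ge0$. By Taylor's formula, the gain of $v_a$ is then at least $-Cr\delta^{4\gamma}=-C\delta^{1+2\gamma}$.

3) Choose $w\in\mathcal W$ with $A(w)=\xi_1-\sum A(v_a)$ and $\sup|w|\le C\delta^{2-2\gamma}$. Put $\tilde v=v+\sum v_a+w$. For small $\delta$ the variation $w$ vanishes on $I$, we have $u+\tilde v\in U$ and $\|\tilde v\|\le C\delta$, and the gain of $\tilde v$ is at least
$$
\delta^{1+\gamma}-C\delta^{1+2\gamma}-C\delta^{2-2\gamma}\ge\delta^{1+\gamma}/2 .
$$
In $Q(\tilde v,\tilde v)$, the terms containing $w$ are $O(\delta^{3-2\gamma})$. The terms containing two different loops are $O(\delta^{4-4\gamma})$ by \eqref{loop3}. So \eqref{exp} yields
$$
\End(\tilde v)=\xi+\sum_a\big(A(v_a)+c_aB_a\big)+A(w)+O(\delta^{3-2\gamma})=O(\delta^{3-2\gamma}).
$$
By the choice of $\gamma$, the variations $\tilde v$ with small $\delta$ form the required sequence.
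\end{proof}

\subsection{Sub-Lorentzian distance}

\begin{theorem}\label{th:holder}
Let $q_1$ be the endpoint of an optimal trajectory, singular or not, that has positive length and contains a lightlike arc. Then for every $\alpha>1/3$
$$
\limsup_{q\to q_1}\frac{d(q)-d(q_1)}{|q-q_1|^\alpha}=+\infty .
$$
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:corr} with an exponent in $(1/3,\alpha)$. The gains are positive, so the points $\End(v^j)$ differ from $q_1$ by optimality.
\end{proof}

The exponent $1/3$ is exact already in the flat case, see Remark~\ref{rem:flat} below. For a nonsingular trajectory the gain spreads from the points $\End(v^j)$ to whole cones. In the next lemma $\End$ and $A$ are defined as in Subsection~\ref{sub:end}, but the length may be zero.

\begin{lemma}\label{lem:cone}
Let $u$ be the control of a nonsingular trajectory. There are a convex cone $K\subset\R^n$ with nonempty interior and an open set $B\ni q_1$ with the following property. If $v$ is bounded, $u+v\in U$ and $\|v\|$ is small enough, then each point of $(\End(v)+K)\cap B$ is reached from $q_0$ by a trajectory of length at least $\int\ell(u+v)\,dt$.
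\end{lemma}
\begin{proof}
The mapping $A$ is onto, and every bounded variation is a difference of two bounded $U$-valued ones. So there are bounded $U$-valued $w_1,\dots,w_n$ such that the vectors $A(w_i)$ form a basis. We use coordinates in this basis and the maximum norm. Put $\Psi(\theta)=\End(v+\sum\theta_iw_i)$. There is $\eps>0$ such that, whenever $\|v\|$ is small, $|D\Psi-\mathrm{Id}|\le1/4$ for $|\theta|\le\eps$ and $|\End(v)|\le\eps/4$.

Let $B=\{|p|<\eps/2\}$, $p\in B$ and $p'=p-\End(v)$. By the contraction principle, $p=\Psi(\theta)$ for some $\theta$ with $|\theta-p'|\le|p'|/3$. If $p'$ lies in the cone $K=\{p'\mid\min_ip'_i\ge|p'|/3\}$, then all $\theta_i\ge0$. It remains to use \eqref{mono}.
\end{proof}

\subsection{Endpoints of abnormal optimal trajectories}

Let $F$ be any function with values in $[0,+\infty]$ on an open subset of $\R^n$, and let $0<\alpha<1$. We call a point $q$ \emph{$\alpha$-steep} for $F$ if $F(q)<\infty$ and there are a convex cone $K$ with nonempty interior, a neighbourhood $B$ of $q$, and points $q^j\to q$, $q^j\neq q$, such that
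$$
F\ge F(q)+|q^j-q|^\alpha\qquad\text{on }(q^j+K)\cap B .
$$

\begin{lemma}\label{lem:dim}
The set of $\alpha$-steep points has Hausdorff dimension at most $n-1+\alpha$.
\end{lemma}
\begin{proof}
For a steep point $q$, choose a basis of rational vectors in $K$. In the corresponding coordinates choose a closed cube $P\subset B$ with rational vertices and $q\in\intt P$. Choose an integer $N\ge F(q)+1$. There are countably many possible choices, so it suffices to consider the set $E$ of steep points for which they are the same. Use the maximum norm and the coordinatewise order, and put
$$
G(p)=\inf\{\min(F(p'),N)\mid p'\in P,\ p'\ge p\},\qquad p\in P .
$$
This function is nondecreasing and takes values in $[0,N]$. For $q\in E$ and large $j$ we have
$$
G(q^j)\ge F(q)+c|q^j-q|^\alpha\ge G(q)+c|q^j-q|^\alpha,
$$
where $c$ depends only on the basis.

Let $h=2^{-i}$ and $\mathbf 1=(1,\dots,1)$. Call a point $p\in h\mathbb Z^n$ \emph{marked} if $p$ and $p+2h\mathbf 1$ lie in $P$ and $G(p+2h\mathbf 1)-G(p)\ge c(h/2)^\alpha$. The set $P\cap h\mathbb Z^n$ splits into $O(h^{1-n})$ progressions with difference $2h\mathbf 1$. By monotonicity, each of them contains $O(h^{-\alpha})$ marked points. Hence there are $O(h^{1-n-\alpha})$ marked points in all.

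Let $q\in E$. For large $j$ choose $h=2^{-i}$ with $h/2<|q^j-q|\le h$, and $p\in h\mathbb Z^n$ with $q\in p+[0,h)^n$. Then $p\le q$ and $q^j\le p+2h\mathbf 1$, so $p$ is marked. Thus for every $i_0$ the cubes $p+[0,2^{-i})^n$ with $p$ marked and $i\ge i_0$ cover $E$. For $s>n-1+\alpha$ the sum of the $s$-th powers of their diameters tends to zero as $i_0\to\infty$.
\end{proof}

\begin{theorem}\label{th:upper}
For any smooth sub-Lorentzian structure with a global orthonormal frame on an $n$-dimensional manifold, and any initial point $q_0$, the set $\Sigma$ of endpoints of nonsingular abnormal optimal trajectories satisfies
$$
\dim_H\Sigma\le n-\frac23 .
$$
\end{theorem}
\begin{proof}
We work in the charts of a countable atlas. Let $\alpha\in(1/3,1)$ and $q_1\in\Sigma$.

If $d(q_1)>0$, then Lemma~\ref{lem:basic}, Proposition~\ref{prop:corr} and Lemma~\ref{lem:cone} show that $q_1$ is $\alpha$-steep for $d$. Here $q^j=\End(v^j)$, and $q^j\ne q_1$ by optimality.

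Let $d(q_1)=0$. Lemma~\ref{lem:cone} with $v=0$ gives $(q_1+\intt K)\cap B\subset\intt\A$. We have $d>0$ on $\intt\A$, since an interior point is reached from another point of $\A$ along the field $X_k$. Taking $q^j=q_1+e/j$ with $0\ne e\in\intt K$, we see that $q_1$ is $\alpha$-steep for the indicator function of the set $\{d>0\}$.

By Lemma~\ref{lem:dim}, $\dim_H\Sigma\le n-1+\alpha$. Now let $\alpha\to1/3$.
\end{proof}

\begin{corollary}\label{cor:3D}
If in addition $n=3$ and $\Delta$ is bracket generating, then the endpoints of all abnormal optimal trajectories from $q_0$ form a set of dimension at most $7/3$.
\end{corollary}
\begin{proof}
For $k=3$ there are no singular trajectories. For $k=2$ they lie in $\Pi$, and it suffices to recall why $\dim_H\Pi\le2$, cf.\ \cite{BR}. Locally $\Pi$ is the zero set of $b=\det(X_1,X_2,[X_1,X_2])$. If $b$ vanished to infinite order at a point, all iterated brackets would lie in $\Delta$ at that point. So each point of $\Pi$ is a regular zero of $b$ or of one of its partial derivatives, and $\Pi$ is covered by countably many smooth surfaces.
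\end{proof}

\section{The perturbed Martinet problem}\label{sec:ex}

In this section we show that Theorem~\ref{th:upper} is sharp. The timelike abnormal line of the flat problem is given a sequence of detours. The $j$-th detour lowers the coordinate $z$ by about $8^{-j}$ and shortens the curve by about $2^{-j}$. A competitor may take an extra detour and spend what it saves in $z$ on rounding its corner, which gains length of the order of the cube root of the saving. The polynomial factors are chosen so that this never pays for large $j$.

\subsection{Problem statement}

Fix a smooth function $\beta$ on $\R$ that is positive on $(0,1)$, vanishes elsewhere, increases on $[0,1/2]$ and decreases on $[1/2,1]$. For large $j$ put
$$
I_j=\Big[\frac1{2j+1},\frac1{2j}\Big],\qquad r_j=|I_j|,\qquad f_j(y)=a_j\,\beta^6\Big(\frac{y-1/(2j+1)}{r_j}\Big),
$$
where $a_j>0$ is determined by the condition
$$
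p_j:=\int_{I_j}\Big(1-\sqrt{1-(f_j')^2}\Big)dy=2^{-j}\Big(1+\frac1j\Big).
$$
The integral equals $r_j\Lambda(a_j/r_j)$, where $\Lambda$ is continuous and increasing for small $s\ge0$, and $\Lambda(s)\sim cs^2$ as $s\to0$. So $a_j$ is well defined for large $j$, and
\begin{equation}\label{asym}
a_j\sim c\,2^{-j/2}j^{-1},\qquad e_j:=\int_{I_j}f_j^6\,dy\sim c\,8^{-j}j^{-8},\qquad j\to\infty .
\end{equation}
Each derivative of $f_j$ tends to zero uniformly as $j\to\infty$, thus $f=\sum_{j\ge j_0}f_j$ and all its subsums are smooth. Moreover, $|f_j''|\le Ca_j^{1/3}r_j^{-2}f_j^{2/3}$. Fix $j_0\ge2$ so large that
\begin{equation}\label{small}
0\le f\le2^{-14},\qquad |f'|\le\frac12,\qquad |f''|\le f^{2/3},\qquad \sum_{i>j}e_i\le\frac{e_j}6\quad\text{for }j\ge j_0 .
\end{equation}

Let $\varphi:\R\to[0,1]$ be a smooth function whose zero set is exactly $\{0\}\cup\bigcup_{j\ge j_0}I_j$, and such that $\varphi(y)=1$ for $|y|\ge1/2$. With $f=f(y)$ and $\varphi=\varphi(y)$, define
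$$
W(x,y)=(1-\varphi)\,x^2(x-f)^2+\varphi\,\frac{x^2}2,\qquad V(x,y)=W(x,y)-f^3x^2(3f-2x).
$$
We consider the sub-Lorentzian problem on $M=\R^3_{x,y,z}$ with
\begin{equation}\label{pert}
X_1=\frac\partial{\partial x},\qquad X_2=\frac\partial{\partial y}+V(x,y)\frac\partial{\partial z},\qquad U=\{u_2\ge|u_1|\},\qquad q_0=(0,0,0).
\end{equation}
For $|y|\ge1/2$ this frame coincides with \eqref{flat}. We have $(\operatorname{ad}X_1)^iX_2=\partial_x^iV\,\partial/\partial z$ for $i\ge1$. Here $\partial_x^4V=24(1-\varphi)$, and $\partial_x^2V=1$ where $\varphi=1$. So the distribution is bracket generating, of step at most five.

In the parametrization $u_2\equiv1$, a trajectory from $q_0$ is the same as a $1$-Lipschitzian function $x(y)$, $y\in[0,y_1]$, with $x(0)=0$. For it
$$
z_1=\int_0^{y_1}V(x(y),y)\,dy,\qquad l=\int_0^{y_1}\sqrt{1-(x')^2}\,dy .
$$
The functions with given $y_1$ and $x(y_1)=x_1$ form a convex set, compact in the uniform norm. On this set $z_1$ is continuous and $l$ is upper semicontinuous. Hence every point of $\A$ is reached by an optimal trajectory, and the intersection of $\A$ with any line parallel to the $z$-axis is connected.

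\subsection{Abnormal extremal trajectories}

We call an interval $H=(\tau_0,\tau_1)$ a \emph{window} if either $H=(1,+\infty)$, or $0<\tau_0<\tau_1<\infty$ and $\varphi>0$ on $[\tau_0,\tau_1]$. There are windows with arbitrarily small $\tau_1$. Where $\varphi(y)>0$, in particular for $y\in H$, we have
\begin{equation}\label{VH}
V=W=(1-\varphi)x^4+\varphi x^2/2 .
\end{equation}
Let $D_H=\{(x,y)\mid \tau_0<y-|x|,\ y<\tau_1\}$. On $D_H\times\R$ introduce the locally Lipschitzian functions
$$
\tau=y-|x|,\qquad \zeta=\int_0^{|x|}V(s,\tau+s)\,ds-z .
$$
Let $j_H\ge j_0$ be the least index with $I_{j_H}\subset(0,\tau_0)$. Denote by $\Omega_H$ the set of sequences $\om=(\om_j)_{j\ge j_H}$ of zeros and ones, and put
$$
p(\om)=\sum\om_jp_j,\qquad e(\om)=\sum\om_je_j .
$$
For $(x_1,y_1)\in D_H$, $\tau=y_1-|x_1|$ and $\om\in\Omega_H$ consider the trajectory
$$
x_\om(y)=\begin{cases}\sum\om_jf_j(y),&y\in[0,\tau],\\ (y-\tau)\sgn x_1,&y\in[\tau,y_1].\end{cases}
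$$
It consists of a smooth timelike arc followed, if $x_1\ne0$, by a smooth lightlike arc. Denote its endpoint by $q_\om(x_1,y_1)$.

\begin{proposition}\label{prop:abn}
The trajectory $x_\om$ has length $\tau-p(\om)$, and $\zeta=e(\om)$ at its endpoint. It is abnormal, and for $x_1\ne0$ it is nonsingular.
\end{proposition}
\begin{proof}
The first statement follows from $V(0,y)=0$, $V(f(y),y)=-f^6(y)$ and \eqref{VH}.

Let $h_3(\lambda)=\langle\lambda,\partial/\partial z\rangle$. The Hamiltonian system gives
$$
\dot h_1=-u_2V_xh_3,\qquad \dot h_2=u_1V_xh_3,\qquad \dot h_3=0 .
$$
Take $h_3=-1$ and $h_1(0)=h_2(0)=0$. Since $V_x(0,y)=V_x(f(y),y)=0$, we have $h_1=h_2=0$ on $[0,\tau]$. On $(\tau,y_1]$ the control is $(\sgn x_1,1)$, and $\sgn V_x=\sgn x_1$ by \eqref{VH}. There $h_v=|h_1|(v_1\sgn x_1-v_2)$, which is nonpositive on $U$ and vanishes at the control. So $x_\om$ is abnormal. For $x_1\neq0$ its endpoint is not in $\Pi=\{V_x=0\}$, and it is nonsingular by Lemma~\ref{lem:basic}.
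\end{proof}

Put $\kappa_j=2^{-j}/(j(j+1))$. Let $j$ be the first index at which $\om,\om'\in\Omega_H$ differ, and let $\om_j=0$, $\om'_j=1$. From \eqref{small} and the inequality $\sum_{i>j}p_i\le2^{-j}(1+\frac1{j+1})$ we get
\begin{equation}\label{sep}
\frac56e_j\le e(\om')-e(\om)\le\frac76e_j,\qquad p(\om')-p(\om)\ge\kappa_j .
\end{equation}
By \eqref{asym},
\begin{equation}\label{ratio}
\kappa_j\,e_j^{-1/3}\sim c\,j^{2/3}\to\infty .
\end{equation}

\subsection{Estimates for arbitrary trajectories}

\begin{proposition}\label{prop:key}
For each window $H$ there is a constant $C_H$ with the following property. For any trajectory $x(\cdot)$ from $q_0$ to a point $q_1\in D_H\times\R$ there are $\om\in\Omega_H$ and $\sigma\ge0$ such that
$$
\zeta(q_1)\le e(\om)-\sigma^3/2,\qquad l\le\tau(q_1)-p(\om)+C_H\sigma .
$$
Moreover, if $\sigma=0$, then $x(\cdot)=x_\om$.
\end{proposition}
\begin{proof}
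Let $q_1=(x_1,y_1,z_1)$ and $\tau=\tau(q_1)$. The constants below depend only on $H$.

a) \emph{The final arc.} In this step we assume that $x_1\ge0$. The other case is symmetric, since only the even function \eqref{VH} is involved in the estimates. The function $\eta(s)=x(\tau+s)-s$ is nonincreasing on $[0,x_1]$, and $\eta(x_1)=0$. Thus $0\le\eta(0)=x(\tau)\le\tau$. Put
$$
E_1=\int_0^\tau W(x(y),y)\,dy,\qquad E_2=\int_0^{x_1}\big(V(s+\eta(s),\tau+s)-V(s,\tau+s)\big)ds,\qquad \sigma=(E_1+E_2)^{1/3}.
$$
Fix $c_0\in(0,1/2]$ such that $\varphi\ge c_0$ on $[(1-c_0)\tau_0,\tau_1)$. On the interval $[\tau-c_0\eta(0),\tau]$ we have $x\ge\eta(0)/2$ and $\varphi\ge c_0$. Together with \eqref{VH} this gives
$$
E_1\ge\frac{c_0^2}8\,\eta(0)^3,\qquad E_2\ge c_0\int_0^{x_1}s\,\eta\,ds=\frac{c_0}2\int_0^{x_1}s^2|\eta'|\,ds .
$$
Hence $\int_0^{x_1}(\sigma^2+s^2)|\eta'|\,ds\le C\sigma^3$. If $\sigma>0$, then by the Cauchy--Schwarz inequality
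\begin{equation}\label{leg}
\int_\tau^{y_1}\sqrt{1-(x')^2}\,dy\le\int_0^{x_1}\sqrt{2|\eta'|}\,ds\le C\sigma^{3/2}\Big(\int_0^\infty\frac{ds}{\sigma^2+s^2}\Big)^{1/2}\le C\sigma .
\end{equation}
If $\sigma=0$, then $\eta\equiv0$ and the final arc has zero length.

b) \emph{The choice of $\om$.} The function $m(y)=\min(|x(y)|,|x(y)-f(y)|)$ is $2$-Lipschitzian, and $m(0)=0$. Let $\rho$ be its maximum on $[0,\min(\tau,1)]$. On this segment $|x|\le1$, thus $W\ge m^4/2$. We have $m\ge\rho/2$ on the interval of length $\rho/4$ to the left of a maximum point. Therefore
\begin{equation}\label{rho}
\rho^5\le2^7E_1 .
\end{equation}
For $j\ge j_H$ the set $J_j=\{y\in I_j\mid f(y)>2\rho\}$ is an interval, possibly empty. On it $x\ne f/2$, since $x=f/2$ would give $m>\rho$. So $x-f/2$ has constant sign on $J_j$. Put $\om_j=1$ if $J_j\ne\emptyset$ and this sign is positive, and $\om_j=0$ otherwise.

c) \emph{The bound for $\zeta$.} We have $s^2(3-2s)\le1$ for $s>1/2$, and $s^2(3-2s)\le8s^2(1-s)^2$ for $s\le1/2$. Where $f>0$, the substitution $s=x/f$ gives
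$$
W-V=f^6s^2(3-2s)\le\begin{cases}f^6,&x>f/2,\\ 8f^2W\le W/4,&x\le f/2.\end{cases}
$$
Where $f=0$, we have $W=V$. By the choice of $\om$, \eqref{small} and \eqref{rho}, the integral of $f^6$ over $\{y\le\tau\mid x>f/2\}$ is at most
$$
e(\om)+\int_{\{f\le2\rho\}}f^6\,dy\le e(\om)+2^{-14}(2\rho)^5\le e(\om)+E_1/4 .
$$
Thus $\int_0^\tau V\,dy\ge E_1/2-e(\om)$, and
$$
\zeta(q_1)=-\int_0^\tau V\,dy-E_2\le e(\om)-\sigma^3/2 .
$$

d) \emph{The bound for $l$.} Let $\om_j=1$. The function $\psi(s)=\sqrt{1-s^2}$ is concave, so $\psi(x')\le\psi(f')+\psi'(f')(x'-f')$. We integrate by parts on $I_j$. The function $\psi'(f')$ vanishes at the ends of $I_j$, and $|\psi''|\le2$ on $[-1/2,1/2]$. So \eqref{small} gives
$$
\int_{I_j}\psi(x')\,dy\le r_j-p_j+2\int_{I_j}f^{2/3}|x-f|\,dy .
$$
On $J_j$ we have $f<2x$ and $|x-f|\le1$, thus
$$
f^{2/3}|x-f|\le(2x|x-f|)^{2/3}\le2W^{1/3}.
$$
On $I_j\setminus J_j$ we have $f\le2\rho$ and $|x-f|\le m+f\le3\rho$, thus by \eqref{rho}
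$$
f^{2/3}|x-f|\le6\rho^{5/3}\le CE_1^{1/3}.
$$
On the rest of $[0,\tau]$ we use $\psi\le1$. The intervals $I_j$ have total length less than $1$, so H\"older's inequality yields $\int_0^\tau\psi(x')\,dy\le\tau-p(\om)+CE_1^{1/3}$. Adding \eqref{leg}, we get the bound for $l$.

Finally, let $\sigma=0$. Then $\eta\equiv0$ and $\rho=0$, so $x=\om_jf$ on each $I_j$, $j\ge j_H$. At the other points of $(0,\tau]$ we have $\varphi>0$ and $W=0$, thus $x=0$. So $x(\cdot)=x_\om$.
\end{proof}

\begin{remark}\label{rem:flat}
Step a) applies also to the flat problem \eqref{flat}, with $\varphi\equiv1$, $f\equiv0$ and $c_0=1/2$. It gives $d\le y-|x|+C(z-|x|^3/6)^{1/3}$ on the attainable set. At attainable points with $z=|x|^3/6$ we have $d=y-|x|$. So Theorem~\ref{th:holder} fails for $\alpha=1/3$.
\end{remark}

\subsection{Optimality of extremal trajectories}

By \eqref{ratio}, there is $N=N_H\ge j_H$ such that $C_H(7e_j/3)^{1/3}\le\kappa_j/2$ for all $j\ge N$. Put
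$$
\Omega_H^*=\{\om\in\Omega_H\mid\om_j=1\text{ for all }j<N\}.
$$

\begin{proposition}\label{prop:opt}
Let $\om\in\Omega_H^*$, and let a trajectory from $q_0$ end at a point $q_1\in D_H\times\R$ with $\zeta(q_1)\ge e(\om)$. Then either this trajectory is $x_\om$, or
$$
l\le\tau(q_1)-p(\om)-\kappa_j/2\qquad\text{for some $j$ with }\om_j=0 .
$$
In particular, $x_\om$ is the unique optimal trajectory to its endpoint, up to reparametrization.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:key} gives $\om'\in\Omega_H$ and $\sigma\ge0$ with $e(\om')-e(\om)\ge\sigma^3/2$. If $\om'=\om$, then $\sigma=0$ and the trajectory is $x_\om$. Otherwise let $j$ be the first index at which $\om$ and $\om'$ differ. Since $e(\om')\ge e(\om)$, inequalities \eqref{sep} force $\om_j=0$ and $\om'_j=1$. Hence $j\ge N$ and $\sigma^3\le7e_j/3$, and
$$
l\le\tau-p(\om')+C_H\sigma\le\tau-p(\om)-\kappa_j+\kappa_j/2 .
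$$
The last statement now follows from Proposition~\ref{prop:abn}.
\end{proof}

\begin{theorem}\label{th:lower}
In problem \eqref{pert}, let $\Sigma_0\subset\Sigma$ be the set of points whose optimal trajectory is unique, is abnormal and nonsingular, and consists of a smooth timelike arc followed by a smooth lightlike arc. Then for every neighbourhood $O$ of $q_0$
$$
\dim_H(\Sigma_0\cap O)=\dim_H(\Sigma\cap O)=\frac73 .
$$
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. By Propositions \ref{prop:abn} and \ref{prop:opt}, for any window $H$ the set $\Sigma_0$ contains
$$
\Sigma_H=\{(x,y,z)\mid(x,y)\in D_H,\ x\ne0,\ \zeta\in e(\Omega_H^*)\},
$$
and $\Sigma_H\subset O$ if $\tau_1$ is small. We show that $\dim_H\Sigma_H\ge7/3$.

Let the digits $\om_j$, $j\ge N$, be independent and take each value with probability $1/2$. Let $\mathsf P$ be the distribution of $e(\om)$. By \eqref{sep}, an interval of length less than $5e_j/6$, $j\ge N$, has $\mathsf P$-measure at most $2^{N-j-1}$. In view of \eqref{asym}, for each $s\in(0,1/3)$ an interval of length $r$ has measure at most $C_sr^s$. The coordinates $(x,y,\zeta)$ are locally bi-Lipschitzian. In these coordinates, the product of the Lebesgue measure on $D_H$ with $\mathsf P$ is carried by $\Sigma_H$ and gives measure $O(r^{2+s})$ to any set of diameter $r$. Hence the $(2+s)$-dimensional Hausdorff measure of $\Sigma_H$ is positive.
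\end{proof}

\begin{corollary}\label{cor:n}
For every $n\ge3$ there is a smooth bracket generating sub-Lorentzian structure of rank $n-1$ on $\R^n$, with a global orthonormal frame, for which $\dim_H\Sigma=n-2/3$ when $q_0=0$.
\end{corollary}
\begin{proof}
On $\R^3\times\R^{n-3}_w$ add the spacelike fields $\partial/\partial w_i$ to the frame \eqref{pert}. Let $\ell$ and $d$ refer to problem \eqref{pert}. By concavity and homogeneity of the integrand, a trajectory from the origin to $(q_1,w^1)$ has length
$$
\int\sqrt{\ell^2-|\dot w|^2}\,dt\le\sqrt{\Big(\int\ell\,dt\Big)^2-|w^1|^2}\le\sqrt{d(q_1)^2-|w^1|^2}.
$$
Let $H=(1,+\infty)$, $q_1\in\Sigma_H$ and $|w^1|<1/2$. Then $d(q_1)=\tau-p(\om)>1/2$, and equality holds for the lift of $x_\om$ with $\dot w=w^1\ell/d(q_1)$. The covector of Proposition~\ref{prop:abn}, extended by zero, shows that this lift is abnormal. It is nonsingular, because a covector annihilating the distribution has no $w$-components and $x_\om$ is nonsingular. So $\Sigma$ contains the product of $\Sigma_H$ with a ball in $\R^{n-3}$. This product has dimension at least $7/3+n-3$, by the same product measure argument.
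\end{proof}

\subsection{Sub-Lorentzian distance}

Call a sequence $\om\in\Omega_H^*$ \emph{terminal} if its set of zero digits is finite and nonempty. For such $\om$ put $\kappa(\om)=\min\{\kappa_j/2\mid\om_j=0\}>0$. Proposition~\ref{prop:opt} shows that on $\A\cap(D_H\times\R)$
\begin{equation}\label{jump}
d=\tau-p(\om)\quad\text{if }\zeta=e(\om),\qquad\quad d\le\tau-p(\om)-\kappa(\om)\quad\text{if }\zeta>e(\om).
\end{equation}

\begin{theorem}\label{th:dist}
In problem \eqref{pert}, every neighbourhood of $q_0$ contains infinitely many disjoint Lipschitzian surfaces that lie in $\intt\A$ and consist of discontinuity points of $d$.
\end{theorem}
\begin{proof}
Take a window with small $\tau_1$. The intersections of $\A$ with lines parallel to the $z$-axis are connected. So by Proposition~\ref{prop:abn} the set $\A$ contains all points of $D_H\times\R$ with $0\le\zeta\le e(1,1,\dots)$. For terminal $\om$ we have $0<e(\om)<e(1,1,\dots)$, thus the surface $\zeta=e(\om)$ lies in $\intt\A$. By \eqref{jump}, the distance is discontinuous at each of its points. These surfaces are disjoint by \eqref{sep}.
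\end{proof}

\subsection{Sub-Lorentzian sphere}

\begin{theorem}\label{th:sphere}
In problem \eqref{pert}, let $R>1$.
\begin{itemize}
\item[$(1)$] The set $S(R)\cap\Sigma_0$ has positive two-dimensional Hausdorff measure.
\item[$(2)$] The sphere $S(R)$ has continuum many connected components.
\end{itemize}
\end{theorem}
\begin{proof}
Let $H=(1,+\infty)$. By Proposition~\ref{prop:opt}, the sphere contains the curves
$$
\Gamma_\om=\{q_\om(x,|x|+R+p(\om))\mid x\in\R\},\qquad\om\in\Omega_H^*,
$$
and their points with $x\ne0$ belong to $\Sigma_0$.

(1) The projection of these points to the $(x,y)$-plane is the set $\{x\ne0,\ y-|x|-R\in p(\Omega_H^*)\}$. By \eqref{sep}, the set $p(\Omega_H^*)$ is a decreasing intersection, over $j\ge N$, of unions of $2^{j-N+1}$ disjoint segments of length $\sum_{i>j}p_i\ge2^{-j}$. So it has Lebesgue measure at least $2^{1-N}$, and the projection has positive area. A projection does not increase Hausdorff measure.

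(2) For a terminal sequence $\om$, the set
$$
S_\om=\{q\in S(R)\mid\tau(q)>1,\ \zeta(q)>e(\om)\}
$$
is open in $S(R)$. We show that it is closed as well. By \eqref{jump}, $\tau\ge R+p(\om)+\kappa(\om)>1$ on $S_\om$. A limit point $q\in S(R)$ of $S_\om$ satisfies the same inequality, and $\zeta(q)\ge e(\om)$. The equality $\zeta(q)=e(\om)$ would give $\tau(q)=R+p(\om)$, which is impossible. So $q\in S_\om$.

Let $\om',\om''\in\Omega_H^*$ differ first at the index $j$, with $\om'_j=0$ and $\om''_j=1$. Let $\om$ agree with $\om'$ up to the index $j$ inclusive, and let all its later digits be ones. Then $\om$ is terminal, and $e(\om')\le e(\om)<e(\om'')$. Thus $S_\om$ contains $\Gamma_{\om''}$ and does not meet $\Gamma_{\om'}$. So different curves $\Gamma_{\om'}$ lie in different components of $S(R)$.
\end{proof}

\begin{remark}
The slab can be made as thin as we wish. The dilation $(x,y,z)\mapsto(\eps x,\eps y,\eps^3z)$ replaces $V$ by $\eps^2V(x/\eps,y/\eps)$, which equals $x^2/2$ for $|y|\ge\eps/2$. Theorems \ref{th:lower} and \ref{th:dist} remain valid, and Theorem~\ref{th:sphere} then holds for all $R>\eps$.
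\end{remark}

\section{Conclusion}\label{sec:concl}

Problem \eqref{pert} agrees with the first flat problem of \cite{sachkov} outside a slab, and its optimal trajectories $x_\om$ change causal type in the same way, at a single corner. Nevertheless:
\begin{itemize}
\item the endpoints of abnormal optimal trajectories form a set of dimension $7/3$ instead of $2$,
\item the distance is discontinuous inside the attainable set, arbitrarily close to the initial point,
\item for $R>1$ the abnormal part of the sphere has positive area instead of being a curve,
\item for $R>1$ the sphere has continuum many components instead of being a half-plane.
\end{itemize}
By Corollary~\ref{cor:3D}, the number $7/3$ is the largest possible for smooth bracket generating structures with a global orthonormal frame in dimension three. By Theorem~\ref{th:upper} and Corollary~\ref{cor:n}, the least possible codimension of $\Sigma$ is $2/3$ in every dimension $n\ge3$.

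The example is not real-analytic, and inside the slab its distribution is more degenerate than the Martinet one. We do not know the best bound for real-analytic structures in arbitrary dimension, or for a prescribed rank less than $n-1$. For $n>3$ our upper bound says nothing about the endpoints of singular optimal trajectories.

\end{document}
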